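\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode,hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\unf}{\mathrm{u}}
\DeclareMathOperator{\real}{Re}

\title{Robust Tensor Decomposition Beyond the Power Method Threshold\\ in Nearly Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{tensor power method} recovers the components of an orthogonally decomposable tensor from its contractions with vectors. For order $p$ and dimension $n$, the method stops being efficient once the noise has relative spectral norm about $n^{-(p-2)/2}$, and the standard ways to gain a further factor $K$ take time exponential in a power of $K$. We show that the true cost is polynomial in $K$. A filtered power method tolerates \emph{arbitrary} symmetric noise of norm $K n^{-(p-2)/2}$ with $\wt O(K^{15})$ contractions per component, for every fixed $p \geq 3$ and all $K$ up to a fixed power of $n$. Any algorithm needs $K^{\Omega(1)}$ contractions. The method runs in nearly linear time $\wt O(n^p)$ per component, and its error is proportional to the noise. At order three it tolerates noise $n^{-2/5}$, up to logarithmic factors, in place of $n^{-1/2}$.
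\end{abstract}

\section{Introduction}

Many learning problems, including topic modeling, independent component analysis and the estimation of mixtures, reduce to decomposing a \emph{tensor} of moments \cite{aghkt14}. After whitening, the input has the form
\begin{align}\label{eq:model}
A = \sum_{i=1}^k \lambda_i v_i^{\otimes p} + E \in \R^{n^p}, \qquad \lambda_1 \geq \cdots \geq \lambda_k > 0,
\end{align}
where $v_1, \dots, v_k$ are orthonormal. The noise $E$ collects sampling, whitening and modeling errors. It may depend on the components, so we assume only that it is symmetric and has small spectral norm $\|E\|$.

The tensor power method (TPM) repeatedly replaces a unit vector $u$ by the normalized \emph{contraction} $A(I,u,\dots,u)$. At order three it tolerates $\|E\| = O(\lambda_k/n)$ \cite{aghkt14}. Deng, Song and Yin \cite{dsy23} asked for a version that is fast, is robust, and works at every order. They combine the TPM with a randomized Hadamard sketch, and their guarantee requires $\|E\| = O(\lambda_k/(k n^{(p-1)/2}))$.

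There is a natural limit to this approach. A random unit vector $h$ has correlation about $n^{-1/2}$ with each component. In the matrix $A(I,I,h,\dots,h)$ the signal therefore has size $\lambda_i n^{-(p-2)/2}$, while the noise can still have size $\|E\|$. Spectral initialization reaches the resulting threshold
\begin{align*}
\|E\| \approx \lambda_k n^{-(p-2)/2};
\end{align*}
see the discussion in \cite{wa16}. To exceed it by a factor $K$, one can wait for a lucky $h$, which takes $\exp(\Theta(K^{2/(p-2)}))$ trials. The power iteration slows down in the same way even for Gaussian noise \cite{wz24}. Yet the components remain identifiable when $\|E\|$ is a constant fraction of $\lambda_k$ \cite{ay23}. This leads to the following question.
\begin{center}
\emph{How many contractions, and how much time, does an extra factor $K$ of robustness cost?}
\end{center}

\subsection{Our Result}

We show that the answer is $K^{\Theta(1)}$ contractions, up to logarithmic factors, and that a polynomial gain in robustness fits in nearly linear time. Put $\gamma_3 := 1/10$ and $\gamma_p := 1/6$ for $p \geq 4$.

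\begin{theorem}[Informal version of Theorems~\ref{thm:main} and~\ref{thm:lower}]\label{thm:main_informal}
Fix $p \geq 3$, and let $k \leq n$ and $1 \leq K \leq n^{\gamma_p}/\log^2 n$. Suppose that $\|E\| \leq \epsilon \leq K \lambda_k n^{-(p-2)/2}$ in Eq.~\eqref{eq:model}. Then Algorithm~\ref{alg:main} recovers every $\lambda_i$ within $2\epsilon$ and every $v_i$ within $6\epsilon/\lambda_i$. Per component, it uses $\wt O(K^{15})$ contractions and $\wt O(n^p)$ time. Conversely, every algorithm needs $\Omega(K^{2/(p-1)})$ contractions, even for $k=1$.
\end{theorem}

The weights $\lambda_i$ need no gap and no bounded ratio. At orders three and four, the cases most used in applications, the tolerated noise is $\lambda_k n^{-2/5}$ and $\lambda_k n^{-5/6}$, up to logarithmic factors. The corresponding bounds in \cite{dsy23} are $\lambda_k/(kn)$ and $\lambda_k/(kn^{3/2})$.

The main step does not use orthogonality, and its contraction count depends on the dimension only through logarithms.

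\begin{theorem}[Informal version of Theorem~\ref{thm:core}]\label{thm:core_informal}
Let $T$ be a symmetric third-order tensor with $\|T\| \leq 2$ whose $n \times n^2$ unfolding has norm at most $K$. Suppose that $\|T(I,I,x) - xx^\top\| \leq K^{-2}\log^{-3} n$ for some unit vector $x$. Then $\wt O(K^{15})$ contractions suffice to find, with constant probability, a unit vector $z$ with $\|T(I,I,z)\| = \Omega(1)$.
\end{theorem}

Time is measured in exact real arithmetic. The exponent $2/5$ uses fast rectangular matrix multiplication. With schoolbook multiplication, nearly linear time at order three tolerates noise $\lambda_k n^{-13/30}$. We do not determine the best power of $K$, and we do not reach the level $n^{-(p-2)/4}$ that is possible for Gaussian noise.

\subsection{Related work}

\paragraph{Power method.}
The robust analysis of the TPM begins with \cite{aghkt14}. Wang and Anandkumar \cite{wa16} reach $\lambda_k/\sqrt n$ from a random start when the noise is spread evenly over directions. For a single spike in Gaussian noise, Wu and Zhou \cite{wz24} prove that the iteration needs $\exp(\Omega(K^{2/(p-2)}))$ steps when $1 \ll K \ll (\log n)^{(p-2)/2}$. The perturbation bounds of \cite{mhg15,ay23} allow more noise, but they come without efficient algorithms.

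\paragraph{Spectral and sum-of-squares methods.}
Ma, Shi and Steurer \cite{mss16} decompose third-order tensors when the unfolding of $E$ has small constant norm. For general $E$, this amounts to $\|E\| = O(n^{-1/2})$. Schramm and Steurer \cite{ss17} give a fast fourth-order method that clips the singular values of unfoldings. Applying a bounded function to an operator plays a similar role for us. For Gaussian noise, spectral methods reach $n^{-(p-2)/4}$ \cite{mr14,hss15,hsss16}, and the number of contractions is studied in \cite{obs26}. These analyses use the distribution of the noise. Our operator $P$ is a relative of the matrix $\sum_i A_i \otimes A_i$, built from the slices $A_i$, that appears in \cite{hss15}.

\paragraph{Worst-case tensor optimization.}
The classical approximation factor for the spectral norm is $n^{(p-2)/2}$ \cite{hlz10}. The tradeoffs of \cite{bgglt17,hkpt24} improve it by a factor $K$ in time exponential in $K^{2/(p-2)}$. Hopkins and Tiegel \cite{ht26} recently obtained a polynomial improvement for the related $2 \to q$ norm.

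\paragraph{Sketching technique.}
Sketching \cite{wtsa15,dsy23} and sampling \cite{swz16} have been used to estimate contractions. We also use a randomized Hadamard transform \cite{ac09}, but only to choose a few slices of the tensor. All later contractions are exact, so reusing the sketch across iterations adds no error.

\paragraph{Quantum measurement.}
Our algorithm is classical, but it borrows two ideas from quantum information. The first is that a measurement barely disturbs an approximate eigenvector, as in gentle measurement \cite{w99}. The second is that a state in dimension $d$ is learnable from $O(\log d)$ random observables \cite{a07}. We prove the forms that we need.

\paragraph{Roadmap.}
Section~\ref{sec:overview} explains the ideas, and Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:analysis} gives the algorithms and states the lemmas behind them. Section~\ref{sec:conclusion} lists open problems. The proofs are in the appendix.

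\section{Technique Overview}\label{sec:overview}

Consider $T = x^{\otimes 3} + E$ with $\|E\| = K/\sqrt n$, and ignore logarithmic factors. For a random sign or Gaussian vector $g$, the slice $T(g) := T(I,I,g)$ equals $\langle g,x\rangle xx^\top$ plus a matrix of norm at most $K$. A single slice therefore hides $x$.

\paragraph{Storing the unknown coefficients.}
Take $r$ random slices $M_j = T(\omega_j)$, and let $\xi_j = \langle \omega_j, x\rangle$. The combination $\frac1r\sum_j \xi_j M_j$ is within $K/\sqrt r + \|E\|$ of $xx^\top$. Searching for $\xi$ would take exponential time, so we make $w = \xi/\|\xi\|_2$ part of the iterate. On $n \times r$ matrices $\phi$ with columns $\phi_i$, define the symmetric operator
\begin{align*}
(P\phi)_j := \frac1r \sum_{i=1}^r M_i M_j \phi_i .
\end{align*}
On the input $yw^\top$, the sum over $i$ uses $w$ to form the good combination, and the index $j$ writes $w$ back. For every unit $y$ we get $P(yw^\top) \approx \langle x,y\rangle xw^\top$, with error $K^2/\sqrt r$ when $r \leq n$.

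\paragraph{Filtering the slices.}
The noise can give $P$ eigenvalues as large as $K^2$, so its top eigenvector need not reveal $x$. We use $F = \sin P$ as a filter instead. It has norm at most one, and it acts on $yw^\top$ as $P$ does, up to a constant factor. If $r \gg K^6$, its error is much smaller than $1/K$. Then $\psi = xw^\top$ is an approximate eigenvector of \emph{every} typical filtered slice $V(g) = F\,T(g)\,F$, with eigenvalue proportional to $\langle g,x\rangle$.

\paragraph{Exploiting a common eigenvector.}
Take $\ell = O(\log n)$ operators $B_j = \sin V(g_j)$. Because of $\psi$, some signed average $B_y = \frac1\ell\sum_j y_j B_j$ has norm $\Omega(1)$. Trying all signs would cost a power of $n$. We let the vector choose the signs: measure $B_1, \dots, B_\ell$ in turn, and call the outcomes $y_1, \dots, y_\ell$. The expected final value of $B_y$ is a quadratic form $H$ in the starting vector. This form is large at $\psi$, and it is an average of bounded random operators that are cheap to apply. The ordinary matrix power method therefore finds a good starting vector.

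\paragraph{Returning to the tensor.}
We never need to show that the resulting vector $\phi$ is close to $\psi$. By uniform convergence, the odd function $g \mapsto \langle \phi, \sin V(g)\,\phi\rangle$ has constant variance. By the Gaussian Poincar\'e inequality, its gradient is large. This gradient is an average of contractions of $T$ with matrices of nuclear norm at most one. The noise contributes at most $\|E\|$ to such a contraction, so a large one must come from the signal.

\paragraph{Bounding the recovery error.}
Random contractions reduce order $p$ to order three. At our noise level, the error left by deflation can exceed the original noise in spectral norm. Its unfolding norm is no larger than we already allow, so Theorem~\ref{thm:core_informal} still applies. To keep errors from compounding, we refine each new component on a tensor from which only the much heavier components have been subtracted.

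\section{Preliminary}\label{sec:prelim}

The order $p \geq 3$ is fixed, $n$ is sufficiently large, and $L := \log n$ is the natural logarithm. The letter $C$ denotes sufficiently large constants, which may differ between occurrences. All constants depend only on $p$. The algorithm is given $k$, $K$, a bound $\epsilon \geq \|E\|$ and a bound $\Lambda \geq \lambda_1$. The notation $\wt O$ hides powers of $\log n$ and $\log(\Lambda/\epsilon)$.

We view a tensor $A$ as a multilinear form, and write $I$ for a mode that is left free. A \emph{contraction} is one evaluation of $A(I,u_2,\dots,u_p) \in \R^n$. For symmetric $A$, polarization reduces it to $2^{p-1}$ evaluations of the form $A(I,u,\dots,u)$. The spectral norm $\|A\|$ is the maximum of $|A(u_1,\dots,u_p)|$ over unit vectors. We write $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm of a matrix. For unit vectors, $\sin\theta(u,v) := (1-\langle u,v\rangle^2)^{1/2}$. A \emph{power step} on $A$ replaces $u$ by $A(I,u,\dots,u)/\|A(I,u,\dots,u)\|_2$.

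The space $\R^{n\times r}$ carries the Frobenius inner product. For a symmetric third-order tensor $T$, we write $T(g) := T(I,I,g)$. For a matrix $Z$, we write $T(I,Z)$ for the vector with entries $\langle T(e_i), Z\rangle$. The \emph{unfolding norm} is
\begin{align*}
\|T\|_\unf := \max_{\|z\|_2=1}\|T(z)\|_F = \Big\|\sum_{i=1}^n T(e_i)^2\Big\|^{1/2},
\end{align*}
where the equality uses $T(e_i)z = T(z)e_i$. The next fact is immediate from the definitions.

\begin{fact}\label{fac:norms}
For a symmetric third-order tensor $T$, we have
\begin{itemize}
\item Part 1. $\|T\|_\unf \leq \sqrt n\,\|T\|$ and $\|T\|_\unf \leq \|T\|_F$.
\item Part 2. $\|T(I,Z)\|_2 \leq \|T\|\,\|Z\|_*$.
\item Part 3. If $T = \sum_a \mu_a v_a^{\otimes 3}$ with orthonormal $v_a$, then $\|T\| = \|T\|_\unf = \max_a |\mu_a|$.
\end{itemize}
\end{fact}

\section{Filtered Tensor Power Method Analysis for General Order \texorpdfstring{$p \geq 3$}{}}\label{sec:analysis}

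Section~\ref{sec:facts} collects standard tools. Section~\ref{sec:filtered} presents the third-order routine. Section~\ref{sec:deflation} turns it into a full decomposition at any order.

\subsection{Useful facts}\label{sec:facts}

The first fact follows by expanding $\psi$ in an eigenbasis of $Y$.

\begin{fact}\label{fac:lipschitz}
If $Y$ is symmetric and $f = (f_1,\dots,f_m) : \R \to \R^m$ is $c$-Lipschitz, then for all $\psi$ and $a$,
\begin{align*}
\sum_{t=1}^m \|f_t(Y)\psi - f_t(a)\psi\|_2^2 \leq c^2\,\|Y\psi - a\psi\|_2^2 .
\end{align*}
\end{fact}

\begin{fact}[Matrix concentration \cite{t12}]\label{fac:matrix}
Let $X_1, \dots, X_m$ be symmetric $d \times d$ matrices.
\begin{itemize}
\item Part 1. Suppose that the $X_j$ are fixed, and let $\sigma^2 = \|\sum_j X_j^2\|$. For independent uniform signs or standard Gaussians $\varepsilon_j$, we have $\Pr[\|\sum_j \varepsilon_j X_j\| \geq t] \leq 2d\,e^{-t^2/(2\sigma^2)}$ and $\E\,\lambda_{\max}(\sum_j \varepsilon_j X_j) \leq \sigma\sqrt{2\log d}$.
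\item Part 2. If the $X_j$ are independent, centered, and of norm at most $b$, then $\Pr[\|\sum_j X_j\| \geq t] \leq 2d\,e^{-t^2/(8mb^2)}$.
\item Part 3. If the $X_j$ are independent, positive semidefinite, and of norm at most $b$, then $\Pr[\|\sum_j X_j\| \geq t] \leq d\,2^{-t/b}$ for all $t \geq 2e\,\|\sum_j \E X_j\|$.
\end{itemize}
\end{fact}

\begin{fact}[See \cite{blm13}]\label{fac:probability}
We have
\begin{itemize}
\item Part 1 (Poincar\'e). If $f$ is smooth and $g \sim \N(0,I)$, then $\mathrm{Var} f(g) \leq \E\|\nabla f(g)\|_2^2$.
\item Part 2 (symmetrization, contraction and bounded differences). Let $\mathcal F$ be a class of functions with values in $[-1,1]$, and let $g, g_1,\dots,g_\ell$ be i.i.d. With probability at least $1-e^{-2\ell t^2}$,
\begin{align*}
\sup_{f \in \mathcal F}\Big(\frac1\ell\sum_{j=1}^\ell |f(g_j)| - \E|f(g)|\Big) \leq \frac2\ell\,\E\sup_{f\in\mathcal F}\sum_{j=1}^\ell \varepsilon_j f(g_j) + t,
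\end{align*}
where the $\varepsilon_j$ are independent uniform signs.
\end{itemize}
\end{fact}

\begin{fact}[Matrix power method \cite{kw92}]\label{fac:power}
Let $Y$ be a positive semidefinite $d\times d$ matrix, and let $c>0$ be a constant. From a Gaussian start, $O(\log(d/\delta))$ iterations give a unit vector $\phi$ with $\langle\phi,Y\phi\rangle \geq (1-c)\|Y\|$, with probability at least $1-\delta$.
\end{fact}

\begin{fact}[Matrix multiplication \cite{cw90,lg12}]\label{fac:mm}
The product of an $n\times n$ matrix and an $n\times r$ matrix takes $O(n^{2.38})$ operations if $r \leq n$, and $O(n^{2.099})$ operations if $r \leq n^{0.6}$.
\end{fact}

\subsection{The filtered power method}\label{sec:filtered}

\begin{assumption}\label{asm:core}
The dimension $n$ is a power of two, $1 \leq K \leq n$, and $\beta := K^{-2}L^{-3}$. The symmetric third-order tensor $T$ satisfies $\|T\| \leq 2$ and $\|T\|_\unf \leq K$. There are a unit vector $x$ and a number $\mu \in [1/2,1]$ such that $\|T(x) - \mu xx^\top\| \leq \beta$.
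\end{assumption}

\begin{definition}[Filter]\label{def:filter}
Let $\Omega$ be the $n\times n$ Walsh--Hadamard matrix with entries $\pm1$, with its rows multiplied by independent uniform signs. Let $r := \lceil K^6L^9\rceil$. Draw columns $\omega_1,\dots,\omega_r$ of $\Omega$ independently and uniformly, and put $M_j := T(\omega_j)$. Define $P$ on $\R^{n\times r}$, column by column, by
\begin{align*}
(P\phi)_j := \frac1r\sum_{i=1}^r M_iM_j\phi_i .
\end{align*}
It is symmetric because $(M_iM_j)^\top = M_jM_i$. A \emph{filter} is a symmetric operator $F$ with $\|F\|\leq 1$ and $\|F - \sin P\| \leq n^{-3}$. For $g \in \R^n$, define the symmetric operator $V(g)$ by
\begin{align*}
V(g)\phi := F\big(T(g)\cdot(F\phi)\big).
\end{align*}
\end{definition}

\begin{definition}[Measurements]\label{def:measure}
Let $V_1,\dots,V_\ell$ be real symmetric operators. For $y \in \{\pm1\}^\ell$, define
\begin{align*}
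B_j &:= \sin V_j, & Q_{j,\pm1} &:= \big(\cos(V_j/2)\pm\sin(V_j/2)\big)/\sqrt2,\\
B_y &:= \frac1\ell\sum_{j=1}^\ell y_jB_j, & Q_y &:= Q_{\ell,y_\ell}\cdots Q_{1,y_1},
\end{align*}
and let $H := \sum_y Q_y^\top B_yQ_y$. Draw $J\in[\ell]$ and signs $\varepsilon_1,\dots,\varepsilon_\ell$ independently and uniformly. Put $U_j := e^{\ii\varepsilon_jV_j/2}$, $U_< := U_{J-1}\cdots U_1$ and $U_> := U_\ell\cdots U_{J+1}$, and define
\begin{align*}
\wh H := \sum_{a=\pm1} a\cdot U_<^*\,Q_{J,a}\,U_>^*\,B_J\,U_>\,Q_{J,a}\,U_< .
\end{align*}
\end{definition}

Algorithm~\ref{alg:core} never forms these operators. It only applies them to vectors, using Taylor polynomials for the matrix functions.

\begin{algorithm}[!ht]
\caption{The filtered power method}\label{alg:core}
\begin{algorithmic}[1]
\Procedure{FilteredPower}{$T,K$}
\State Draw $\omega_1,\dots,\omega_r$, which determine $P$, $F$ and $V(\cdot)$ \Comment{Definition~\ref{def:filter}}
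\State $\ell \gets \lceil CL\rceil$; draw $g_1,\dots,g_\ell\sim\N(0,I_n)$ and set $V_j \gets V(g_j)$
\State $\wt H \gets$ the average of $\lceil CL\rceil$ independent copies of $\real\wh H$ \Comment{Entrywise real part}
\State $\phi \gets$ the result of $\lceil CL\rceil$ matrix power iterations on $\wt H+2I$ \label{line:power}
\For{$j=1\to\ell$} \label{line:loop}
\State Draw $y_j\in\{\pm1\}$ with probability proportional to $\|Q_{j,y_j}\phi\|_F^2$
\State $\phi\gets Q_{j,y_j}\phi/\|Q_{j,y_j}\phi\|_F$
\EndFor
\State Draw $g\sim\N(0,I_n)$ and a uniform $s\in[0,1]$
\State $Z\gets\real\big[(Fe^{\ii sV(g)}\phi)\,(Fe^{\ii(1-s)V(g)}\phi)^\top\big]$ \label{line:Z} \Comment{Transpose without conjugation}
\State \Return $z = T(I,Z)/\|T(I,Z)\|_2$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{lemma}[A common eigenvector]\label{lem:filter}
If the following conditions hold
\begin{itemize}
\item $T$ satisfies Assumption~\ref{asm:core}.
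\item $P$ is drawn as in Definition~\ref{def:filter}.
\end{itemize}
Then, with probability $1-o(1)$, we have $\|P\|\leq 9K^2L$, and there is a unit $\psi\in\R^{n\times r}$ such that for every filter $F$ and every $g\in\R^n$,
\begin{align*}
\|V(g)\psi-\sin^2(\mu^2)\,T(x,x,g)\,\psi\|_F = O(K^{-1}L^{-5/2})\cdot\|T(g)\| .
\end{align*}
\end{lemma}

\begin{lemma}[Choosing the signs]\label{lem:select}
If the following conditions hold
\begin{itemize}
    \item $H$ and $\wh H$ are built from $V_1,\dots,V_\ell$ as in Definition~\ref{def:measure}.
    \item $\psi$ is a unit vector with $\|V_j\psi-a_j\psi\|_F\leq\rho$ for all $j\in[\ell]$.
\end{itemize}
Then,
\begin{enumerate}
\item $\langle\psi,H\psi\rangle\geq\frac1\ell\sum_j\sin^2a_j-(\ell+1)\rho$.
\item $\wh H$ is Hermitian, $\|\wh H\|\leq1$, and $\E\wh H=H$.
\item If the loop in Line~\ref{line:loop} starts from a unit vector $\phi_0$ and ends with $(y,\phi)$, then $\E\langle\phi,B_y\phi\rangle=\langle\phi_0,H\phi_0\rangle$.
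\end{enumerate}
\end{lemma}

\begin{lemma}[Rounding]\label{lem:round}
If the following conditions hold
\begin{itemize}
\item $\|T\|\leq2$, and $F$ is a fixed symmetric operator with $\|F\|\leq1$.
\item $c_0:=10^{-4}$ and $\ell\geq C\log(nr)$.
\item $V_j=V(g_j)$ for independent $g_1,\dots,g_\ell\sim\N(0,I_n)$.
\end{itemize}
Then, with probability $1-o(1)$, the following holds for all $y\in\{\pm1\}^\ell$ and all unit $\phi$ with $\langle\phi,B_y\phi\rangle\geq c_0$. The matrix $Z$ in Line~\ref{line:Z} satisfies $\|Z\|_*\leq1$ and
\begin{align*}
\Pr_{g,s}\big[\|T(I,Z)\|_2\geq c_0/4\big]\geq c_0^2/32 .
\end{align*}
\end{lemma}

Call the product of a slice of $T$ with an $n\times r$ matrix a \emph{block product}. It amounts to $r$ contractions.

\begin{theorem}[Formal version of Theorem~\ref{thm:core_informal}]\label{thm:core}
If $T$ satisfies Assumption~\ref{asm:core}, then
\begin{enumerate}
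\item With probability $\Omega(1)$, Algorithm~\ref{alg:core} returns a unit vector $z$ with $\|T(z)\|\geq c_0/5$.
\item It uses $\wt O(K^{15})$ contractions.
\item On an explicit tensor, it takes $\wt O(n^3)$ time plus the time of $\wt O(K^3r)$ block products.
\end{enumerate}
Parts 2 and 3 hold for every input tensor.
\end{theorem}

\subsection{Convergence guarantee and deflation}\label{sec:deflation}

Algorithm~\ref{alg:main} is the full method. A trial that would divide by zero is discarded.

\begin{algorithm}[!ht]
\caption{Decomposition at order $p$}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{Decompose}{$A,k,K,\epsilon,\Lambda$}
\For{$m=1\to k$}
\State $R\gets A-\sum_{i<m}\wh\lambda_i\wh v_i^{\otimes p}$
\For{each power of two $\tau\in[\epsilon,2\Lambda]$, and each of $\lceil CL\rceil$ trials}
\State $T\gets R(I,I,I,h,\dots,h)/\tau$ for a uniformly random unit vector $h$
\State $z\gets\textsc{FilteredPower}(T,CK)$
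\State $u\gets T(z)^2g$ with $g\sim\N(0,I_n)$; apply $\lceil CL\rceil$ power steps on $T$
\State $\alpha(u)\gets R(u,\dots,u)$ and $Y(u)\gets R(I,I,u,\dots,u)-\alpha(u)uu^\top$
\State Compute $\nu\in[\|Y(u)\|/2,\|Y(u)\|]$ \Comment{Fact~\ref{fac:power} for $Y(u)^2$}
\State Keep $u$ if $\nu\leq n^{-1/6}|\alpha(u)|$
\EndFor
\State $u\gets$ the kept vector with the largest $|\alpha(u)|$
\State $R'\gets A-\sum\wh\lambda_i\wh v_i^{\otimes p}$, summing over $i<m$ with $\wh\lambda_i\geq n^{1/8}|\alpha(u)|$
\State Apply $\lceil\log_2(\Lambda/\epsilon)\rceil$ power steps on $R'$ to $u$
\State $\wh\lambda_m\gets|R'(u,\dots,u)|$ and $\wh v_m\gets\mathrm{sign}(R'(u,\dots,u))\,u$
\EndFor
\State \Return $\{\wh\lambda_m,\wh v_m\}_{m=1}^k$
\EndProcedure
\end{algorithmic}
\end{algorithm}

In the next three lemmas, the vectors $v_a$ are orthonormal. The first lemma is a standard local estimate.

\begin{lemma}[Local convergence]\label{lem:local}
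If the following conditions hold
\begin{itemize}
\item $G=\sum_a\mu_av_a^{\otimes p}+N$, where $|\mu_a|\leq\bar\mu$ for all $a$.
\item $\mu_b\neq0$ and $\delta_0:=|\mu_b|/(4p\bar\mu)$.
\item $\|N(I,u,\dots,u)\|_2\leq\zeta\leq|\mu_b|\delta_0/4$ for all unit $u$ with $\sin\theta(u,v_b)\leq\delta_0$.
\item $\sin\theta(u_0,v_b)\leq\delta_0$.
\end{itemize}
Then $t$ power steps on $G$ from $u_0$ give $\sin\theta(u_t,v_b)\leq2^{-t}\delta_0+4\zeta/|\mu_b|$.
\end{lemma}

\begin{lemma}[From a large slice to a component]\label{lem:warm}
If the following conditions hold
\begin{itemize}
\item $T=\sum_a\mu_av_a^{\otimes3}+N$, where $|\mu_a|\leq1$ for all $a$ and $N$ is symmetric.
\item $\|N\|_\unf\leq K$ and $\|N\|\leq K^{-2}L^{-3}$ for some $K \geq 1$.
\item $z$ is a unit vector with $\|T(z)\|\geq c$ for a constant $c>0$.
\end{itemize}
Then there is an index $b$ with $|\mu_b|\geq c/2$ such that, with probability $\Omega(1)$ over $g\sim\N(0,I_n)$, applying $\lceil CL\rceil$ power steps to $T(z)^2g$ gives $\sin\theta(u,v_b)=O(\|N\|+1/n)$.
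\end{lemma}

\begin{lemma}[Deflation error]\label{lem:deflation}
If the following conditions hold
\begin{itemize}
\item $S\subseteq[k]$ and $\Delta_S:=\sum_{i\in S}(\lambda_iv_i^{\otimes p}-\wh\lambda_i\wh v_i^{\otimes p})$.
\item For all $i\in S$, we have $|\wh\lambda_i-\lambda_i|\leq2\epsilon$, $\|\wh v_i-v_i\|_2\leq6\epsilon/\lambda_i$ and $\epsilon/\lambda_i\leq\eta\leq1/4$.
\item $\kappa:=\eta^{p-1}n$.
\end{itemize}
Then,
\begin{enumerate}
\item $\|\Delta_S\|=O(\epsilon(1+\kappa))$.
\item $\|\Delta_S\|_F=O(\epsilon(\sqrt n+\kappa))$.
\item For all $b\in[k]\setminus S$, $\|\Delta_S(I,v_b,\dots,v_b)\|_2=O(\epsilon(\sqrt\kappa+\kappa))$.
\end{enumerate}
\end{lemma}

\section{Conclusion}\label{sec:conclusion}

Exceeding the threshold $n^{-(p-2)/2}$ by a factor $K$ costs only polynomially many contractions in $K$, even when the noise is adversarial. As a result, nearly linear time per component tolerates polynomially more noise at every order. Three questions remain. What is the best exponent of $K$, between $2/(p-1)$ and $15$? Can nearly linear time reach $n^{-1/4}$ at order three? Does a form of Theorem~\ref{thm:core} hold when no slice is close to rank one?

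\newpage
\appendix
\section*{Appendix}

\paragraph{Roadmap.}
Section~\ref{sec:more} analyzes Algorithm~\ref{alg:core}. Section~\ref{sec:local} proves the lemmas of Section~\ref{sec:deflation}. Section~\ref{sec:combine} states and proves the main theorem. Section~\ref{sec:lower} proves the lower bound.

\section{More Analysis}\label{sec:more}

\subsection{Proof of Lemma~\ref{lem:filter}}

\begin{proof}
{\bf Properties of the sketch.}
Each column $\omega$ of $\Omega$ is a uniform sign vector, and $T(\omega)=\sum_i\langle\omega,e_i\rangle T(e_i)$. By Part 1 of Fact~\ref{fac:matrix} and a union bound, with probability $1-O(n^{-2})$ all columns satisfy
\begin{align}\label{eq:columns}
\|T(\omega)\|\leq3K\sqrt L\quad\text{and}\quad|\langle\omega,x\rangle|\leq3\sqrt L .
\end{align}
Fix such an $\Omega$. The operator $P$ has $r\times r$ blocks, each of norm at most $9K^2L/r$. Hence $\|P\|\leq9K^2L$.

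The vectors $\omega_j$ are i.i.d.\ with $\E\,\omega_j\omega_j^\top=I$. Define
\begin{align*}
\xi_j:=\langle\omega_j,x\rangle,\qquad X:=\frac1r\sum_{j=1}^r\xi_jM_j,\qquad\Xi:=T(x)-\mu xx^\top .
\end{align*}
By the symmetry of $T$,
\begin{align}\label{eq:Mx}
M_jx=T(x)\omega_j=\mu\xi_jx+\Xi\omega_j .
\end{align}
We claim that, with probability $1-o(1)$,
\begin{align}\label{eq:three}
\|\xi\|_2^2\geq r/2,\qquad\|X-\mu xx^\top\|=O(\beta),\qquad\Big\|\frac1r\sum_{j=1}^r\Xi\omega_j\omega_j^\top\Xi\Big\|=O(\beta^2).
\end{align}
The first bound is Hoeffding's inequality, since $\E\xi_j^2=1$, $\xi_j^2\leq9L$ and $r\geq L^9$. For the second, $\xi_jM_j$ has mean $T(x)$ and norm at most $9KL$. Part 2 of Fact~\ref{fac:matrix} gives $\|X-T(x)\|=O(KL^{3/2}/\sqrt r)=O(\beta)$, and $\|\Xi\|\leq\beta$. For the third, each summand has mean $\Xi^2$. It has norm at most $36K^2L$ by Eq.~\eqref{eq:columns} and Eq.~\eqref{eq:Mx}. Part 3 of Fact~\ref{fac:matrix} bounds the average by $O(\beta^2+K^2L^2/r)=O(\beta^2)$.

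{\bf The action of $P$.}
Let $w:=\xi/\|\xi\|_2$ and $\psi:=xw^\top$. For any $y\in\R^n$, we have
\begin{align*}
\|\xi\|_2\cdot(P(yw^\top))_j
= & ~ XM_jy\\
= & ~ \mu\langle M_jx,y\rangle x+(X-\mu xx^\top)M_jy\\
= & ~ \mu^2\xi_j\langle x,y\rangle x+\mu\langle\Xi\omega_j,y\rangle x+(X-\mu xx^\top)M_jy,
\end{align*}
where the first step uses the definitions of $P$ and $X$, the second uses the symmetry of $M_j$, and the third uses Eq.~\eqref{eq:Mx}. Put $\rho_0:=\beta K\sqrt L=K^{-1}L^{-5/2}$. Then
\begin{align*}
\|P(yw^\top)-\mu^2\langle x,y\rangle\psi\|_F
\leq & ~ \frac{\big(\sum_j\langle\Xi\omega_j,y\rangle^2\big)^{1/2}+\sqrt r\,\|X-\mu xx^\top\|\max_j\|M_jy\|_2}{\|\xi\|_2}\\
= & ~ O(\rho_0)\|y\|_2,
\end{align*}
where the first step is the triangle inequality, and the second uses Eq.~\eqref{eq:columns} and Eq.~\eqref{eq:three}.

{\bf The action of $F$.}
Split $y$ into its parts parallel and orthogonal to $x$. Apply Fact~\ref{fac:lipschitz} with $f=\sin$, taking $a=\mu^2$ for the first part and $a=0$ for the second. Since $n^{-3}\leq\rho_0$, we get
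\begin{align}\label{eq:F}
\|F(yw^\top)-\sin(\mu^2)\langle x,y\rangle\psi\|_F=O(\rho_0)\|y\|_2 .
\end{align}
Eq.~\eqref{eq:F} with $y=x$ shows that $T(g)(F\psi)$ is within $O(\rho_0)\|T(g)\|$ of $\sin(\mu^2)\,(T(g)x)w^\top$. Now apply $F$, use $\|F\|\leq1$ on the error, and use Eq.~\eqref{eq:F} with $y=T(g)x$ on the main term. This gives the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:select}}

\begin{proof}
We have $Q_{j,\pm1}^2=(I\pm B_j)/2$. Thus $\phi\mapsto(Q_{j,+1}\phi,Q_{j,-1}\phi)$ is an isometry.

{\bf Proof of Part 1.}
Let $q_{\pm1}(a):=(\cos(a/2)\pm\sin(a/2))/\sqrt2$. The map $(q_{+1},q_{-1})$ is $\frac12$-Lipschitz and takes values on the unit circle. For $y\in\{\pm1\}^j$, write $Q_y:=Q_{j,y_j}\cdots Q_{1,y_1}$ and $q_y:=\prod_{i\leq j}q_{y_i}(a_i)$. Define
\begin{align*}
d_j:=\Big(\sum_{y\in\{\pm1\}^j}\|Q_y\psi-q_y\psi\|_F^2\Big)^{1/2},\qquad d_0=0 .
\end{align*}
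Appending a sign $\sigma$ to $y$ gives
\begin{align*}
Q_{(y,\sigma)}\psi-q_{(y,\sigma)}\psi=Q_{j+1,\sigma}(Q_y\psi-q_y\psi)+q_y\big(Q_{j+1,\sigma}\psi-q_\sigma(a_{j+1})\psi\big).
\end{align*}
The isometry property, the identity $\sum_yq_y^2=1$ and Fact~\ref{fac:lipschitz} give $d_{j+1}\leq d_j+\rho/2$. So the unit vectors $(Q_y\psi)_y$ and $(q_y\psi)_y$, indexed by $y\in\{\pm1\}^\ell$, are at distance at most $\ell\rho/2$. Therefore,
\begin{align*}
\langle\psi,H\psi\rangle
\geq & ~ \sum_yq_y^2\langle\psi,B_y\psi\rangle-\ell\rho\\
= & ~ \frac1\ell\sum_{j=1}^\ell\sin(a_j)\langle\psi,B_j\psi\rangle-\ell\rho\\
\geq & ~ \frac1\ell\sum_{j=1}^\ell\sin^2a_j-(\ell+1)\rho,
\end{align*}
where the first step uses $\|B_y\|\leq1$, the second holds because $y_j$ has mean $\sin a_j$ under the product distribution $q_y^2$, and the third uses Fact~\ref{fac:lipschitz}.

{\bf Proof of Part 2.}
Each summand of $\wh H$ is Hermitian. For a complex unit vector $\phi$, we have $|\langle\phi,\wh H\phi\rangle|\leq\sum_a\|Q_{J,a}U_<\phi\|_F^2=1$. For every operator $Y$, expanding both sides shows that
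\begin{align}\label{eq:twirl}
\sum_{a=\pm1}Q_{j,a}YQ_{j,a}=\cos(V_j/2)\,Y\cos(V_j/2)+\sin(V_j/2)\,Y\sin(V_j/2)=\E_{\varepsilon_j}\,U_j^*YU_j .
\end{align}
Write $H=\E_J\sum_yy_JQ_y^\top B_JQ_y$. Sum over $y_\ell,\dots,y_1$ in this order, and use Eq.~\eqref{eq:twirl} for each $j\neq J$. The result is $\E\wh H$.

{\bf Proof of Part 3.}
The conditional probabilities in the loop telescope. The loop returns $y$ with probability $\|Q_y\phi_0\|_F^2$, and in that case $\phi=Q_y\phi_0/\|Q_y\phi_0\|_F$. The claim follows from the definition of $H$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:round}}

\begin{proof}
For a unit $\phi\in\R^{n\times r}$, define $f_\phi(g):=\langle\phi,\sin(V(g))\phi\rangle\in[-1,1]$.

{\bf Uniform convergence.}
For any $g_1,\dots,g_\ell$, Part 1 of Fact~\ref{fac:matrix} gives
\begin{align*}
\E_\varepsilon\sup_\phi\sum_{j=1}^\ell\varepsilon_jf_\phi(g_j)=\E_\varepsilon\,\lambda_{\max}\Big(\sum_{j=1}^\ell\varepsilon_jB_j\Big)\leq\sqrt{2\ell\log(nr)} .
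\end{align*}
Apply Part 2 of Fact~\ref{fac:probability} with $t=c_0/4$. With probability $1-o(1)$, all unit $\phi$ satisfy $\E|f_\phi(g)|\geq\frac1\ell\sum_j|f_\phi(g_j)|-c_0/2$. Assume this event, and let $\langle\phi,B_y\phi\rangle\geq c_0$. Then $\frac1\ell\sum_j|f_\phi(g_j)|\geq c_0$, so $\E|f_\phi(g)|\geq c_0/2$.

{\bf The gradient.}
Let $\Phi_s:=Fe^{\ii sV(g)}\phi\in\mathbb C^{n\times r}$. Since $\|\Phi_s\|_F\leq1$, the matrix $Z=\real(\Phi_s\Phi_{1-s}^\top)$ has $\|Z\|_*\leq1$. The map $g\mapsto V(g)$ is linear, so Duhamel's formula gives
\begin{align*}
\partial_me^{\ii V(g)}=\ii\int_0^1e^{\ii sV(g)}\,V(e_m)\,e^{\ii(1-s)V(g)}\,\mathrm ds\qquad\text{for }m\in[n].
\end{align*}
The function $f_\phi$ is the imaginary part of $\langle\phi,e^{\ii V(g)}\phi\rangle$. Both $F$ and $e^{\ii sV(g)}$ equal their own transposes. Hence
\begin{align}\label{eq:gradient}
\partial_mf_\phi(g)=\real\int_0^1\mathrm{tr}\big(\Phi_s^\top T(e_m)\Phi_{1-s}\big)\,\mathrm ds=\E_s\langle T(e_m),Z\rangle .
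\end{align}
Therefore,
\begin{align*}
\E_{g,s}\|T(I,Z)\|_2^2\geq\E\|\nabla f_\phi(g)\|_2^2\geq\mathrm{Var}f_\phi(g)=\E f_\phi(g)^2\geq c_0^2/4,
\end{align*}
where the first step uses Eq.~\eqref{eq:gradient} and Jensen's inequality, the second is Part 1 of Fact~\ref{fac:probability}, the third holds because $f_\phi$ is odd, and the last uses $\E|f_\phi(g)|\geq c_0/2$.

By Fact~\ref{fac:norms}, we always have $\|T(I,Z)\|_2^2\leq4$. So $\|T(I,Z)\|_2^2\geq c_0^2/16$ with probability at least $(c_0^2/4-c_0^2/16)/4\geq c_0^2/32$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:core}}

\begin{proof}
The Taylor polynomial of $e^{\ii t}$ of degree $O(b+L)$ has error at most $n^{-4}$ on $[-b,b]$. Take its imaginary part for $b=9K^2L$, divide it by $1+n^{-4}$, and evaluate it at $P$. This defines $F$. On the event of Lemma~\ref{lem:filter}, $F$ is a filter. Fix a sketch in this event, and note that $\log(nr)=O(L)$.

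{\bf Correctness with exact functions of $V(g)$.}
By Part 1 of Fact~\ref{fac:matrix}, with probability $1-o(1)$ all $\ell+1$ Gaussian slices used by the algorithm have norm at most $3K\sqrt L$. Lemma~\ref{lem:filter} then gives
\begin{align*}
\|V_j\psi-a_j\psi\|_F=O(L^{-2}),\qquad\text{where }a_j:=\sin^2(\mu^2)\,T(x,x,g_j).
\end{align*}
The $a_j$ are i.i.d.\ centered Gaussians with standard deviation $\sigma\geq\sin^2(1/4)(1/2-\beta)\geq0.02$. So $\E\sin^2a_j=(1-e^{-2\sigma^2})/2\geq3.9c_0$, and $\frac1\ell\sum_j\sin^2a_j\geq3c_0$ with probability $1-o(1)$. Since $\ell=O(L)$, Part 1 of Lemma~\ref{lem:select} gives $\lambda_{\max}(H)\geq3c_0-o(1)$.

The operator $H$ is real. By Part 2 of Lemma~\ref{lem:select} and Part 2 of Fact~\ref{fac:matrix}, $\|\wt H-H\|\leq c_0/4$ with probability $1-o(1)$. By Fact~\ref{fac:power}, with probability $1-o(1)$ the vector $\phi_0$ found in Line~\ref{line:power} has $\langle\phi_0,\wt H\phi_0\rangle\geq\lambda_{\max}(\wt H)-c_0/4$. Together these give $\langle\phi_0,H\phi_0\rangle\geq2.2c_0$.

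By Part 3 of Lemma~\ref{lem:select} and the bound $\|B_y\|\leq1$, the loop ends with $\langle\phi,B_y\phi\rangle\geq c_0$ with probability at least $c_0$. By Lemma~\ref{lem:round}, we obtain $\|T(I,Z)\|_2\geq c_0/4$ with overall probability at least $c_0^3/32-o(1)$. In that case
\begin{align*}
\|T(z)\|\geq\frac{\langle T(z),Z\rangle}{\|Z\|_*}=\frac{\|T(I,Z)\|_2}{\|Z\|_*}\geq c_0/4 .
\end{align*}

{\bf Polynomial approximation.}
We have $\|V(g)\|\leq\|T(g)\|\leq3K\sqrt L$. Replace every exponential, sine and cosine of a multiple of $V(g)$ by its Taylor polynomial of degree $O(KL)$, with error at most $n^{-4}$. This has three effects.
\begin{itemize}
\item The operator $\wt H$ stays real and symmetric, and it moves by $O(\ell n^{-4})$.
\item Let $Q_y'$ be the approximation of $Q_y$. Every normalizing constant in the loop is $1+O(n^{-4})$, so $y$ has probability $(1+O(\ell n^{-4}))\|Q_y'\phi_0\|_F^2$. The map $\phi\mapsto(Q_y'\phi)_y$ is a composition of $\ell$ maps, each within $O(n^{-4})$ of the exact isometry. Hence $\E\langle\phi,B_y\phi\rangle$ moves by $O(\ell n^{-4})$.
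\item For given $\phi$, $g$ and $s$, the matrix $Z$ moves by $O(n^{-4})$ in nuclear norm.
\end{itemize}
Lemma~\ref{lem:round} covers all unit $\phi$, so the argument above still applies and gives $\|T(z)\|\geq c_0/5$.

{\bf Cost.}
To apply $P$, first compute $M_j\phi$ for all $j$. Then, for each $i$, multiply $M_i$ by the matrix with columns $M_1\phi_i,\dots,M_r\phi_i$, and average over $i$. This takes $2r$ block products. One application of $V(g)$ takes $O(K^2L)$ applications of $P$ and one more block product. One function of $V(g)$ takes $O(KL)$ applications of $V(g)$. The algorithm applies $O(L^3)$ such functions, and $T(I,Z)$ takes $2r$ further contractions. The total is $\wt O(K^3r)$ block products, or $\wt O(K^3r^2)=\wt O(K^{15})$ contractions. On an explicit tensor, the fast Hadamard transform gives all the $M_j$ in $O(n^3L)$ time, and each Gaussian slice takes $O(n^3)$ time. None of these counts depends on the entries of $T$.
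\end{proof}

\section{Local Convergence and Deflation}\label{sec:local}

We use the following elementary bound: if $\|e\|_2<\|a\|_2$, then the sine of the angle between $a+e$ and $a$ is at most $\|e\|_2/\|a\|_2$.

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Let $\delta=\sin\theta(u,v_b)\leq\delta_0$. In $G(I,u,\dots,u)$, component $b$ contributes a multiple of $v_b$ of norm $|\mu_b|(1-\delta^2)^{(p-1)/2}\geq|\mu_b|/2$. The other components contribute a vector of norm
\begin{align*}
\Big(\sum_{a\neq b}\mu_a^2\langle v_a,u\rangle^{2p-2}\Big)^{1/2}\leq\bar\mu\delta^2 .
\end{align*}
So the sine after one step is at most
\begin{align*}
2(\bar\mu\delta^2+\zeta)/|\mu_b|\leq\delta/2+2\zeta/|\mu_b|\leq\delta_0 .
\end{align*}
The lemma follows by induction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:warm}]
Write $T(z)=D+N(z)$, where $D=\sum_ad_av_av_a^\top$ and $d_a=\mu_a\langle v_a,z\rangle$. Then $\|D\|_F\leq1$. Some index $b$ has $|\mu_b|\geq|d_b|\geq c-\|N\|\geq c/2$. The matrix $W:=T(z)^2-D^2$ satisfies
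\begin{align*}
\|W\|_F\leq2\|N\|\,\|D\|_F+\|N\|\,\|N\|_\unf\leq3L^{-3} .
\end{align*}
Write $g=\gamma v_b+g'$, where $g'\perp v_b$ is independent of $\gamma\sim\N(0,1)$. Then
\begin{align*}
T(z)^2g=\gamma d_b^2v_b+\gamma Wv_b+T(z)^2g' .
\end{align*}
Since $\|T(z)^2\|_F\leq2$, Markov's inequality gives $\|T(z)^2g'\|_2\leq4$ with probability at least $3/4$. Independently, $|\gamma|\geq1000/c^3$ with probability $\Omega(1)$. On both events, the sine of the angle between $T(z)^2g$ and $v_b$ is at most $o(1)+16c/1000\leq|\mu_b|/12$. Apply Lemma~\ref{lem:local} with $p=3$, $\bar\mu=1$ and $\zeta=\|N\|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:deflation}]
Define $d_i$ by $v_i+d_i=(\wh\lambda_i/\lambda_i)^{1/p}\,\wh v_i$. Then $\|d_i\|_2=O(\epsilon/\lambda_i)$, and
\begin{align*}
-\Delta_S=\sum_{i\in S}\lambda_i\big((v_i+d_i)^{\otimes p}-v_i^{\otimes p}\big).
\end{align*}
Expand this into $2^p-1$ sums over $i$, according to which modes carry $d_i$. If $j\geq1$ modes do, then each summand has norm $\lambda_i\|d_i\|_2^j=O(\epsilon\eta^{j-1})$. Note that $\eta^{p-2}\sqrt n\leq\sqrt\kappa$, because $p\geq3$.

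{\bf Proof of Part 1.}
For unit vectors $u,u'$, Cauchy--Schwarz gives $\sum_i|\langle v_i,u\rangle\langle v_i,u'\rangle|\leq1$ and $\sum_i|\langle v_i,u\rangle|\leq\sqrt n$. So a sum has spectral norm $O(\epsilon)$ if $j\leq p-2$, and $O(\epsilon\sqrt\kappa)$ if $j=p-1$. For $j=p$, the triangle inequality gives $O(\epsilon\kappa)$.

{\bf Proof of Part 2.}
If $j<p$, some mode carries $v_i$. The summands are then mutually orthogonal, and the sum has Frobenius norm $O(\epsilon\sqrt n)$. For $j=p$, we again get $O(\epsilon\kappa)$.

{\bf Proof of Part 3.}
We have $\Delta_S(I,v_b,\dots,v_b)=-\sum_{i\in S}\lambda_i\langle d_i,v_b\rangle^{p-1}(v_i+d_i)$. Each coefficient is $O(\epsilon\eta^{p-2})$. The vectors $v_i$ contribute $O(\epsilon\sqrt\kappa)$, and the vectors $d_i$ contribute $O(\epsilon\kappa)$.
\end{proof}

\section{Combine}\label{sec:combine}

\begin{theorem}[Formal version of the upper bound in Theorem~\ref{thm:main_informal}]\label{thm:main}
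If the following conditions hold
\begin{itemize}
\item $p\geq3$ is fixed, and $n$ is sufficiently large.
\item $A=\sum_{i=1}^k\lambda_iv_i^{\otimes p}+E$, where $v_1,\dots,v_k\in\R^n$ are orthonormal and $E$ is symmetric.
\item $\Lambda\geq\lambda_1\geq\cdots\geq\lambda_k>0$.
\item $1\leq K\leq n^{\gamma_p}/\log^2n$, where $\gamma_3=1/10$ and $\gamma_p=1/6$ for $p\geq4$.
\item $\epsilon>0$ and $\|E\|\leq\epsilon\leq K\lambda_kn^{-(p-2)/2}$.
\end{itemize}
Then Algorithm~\ref{alg:main} uses $\wt O(kK^{15})$ contractions of $A$, and it runs in $\wt O(kn^p)$ time on an explicit tensor. With probability at least $1-1/n$, there are a permutation $\pi$ and signs $\sigma_i$ with $\sigma_i^p=1$ such that for all $i\in[k]$,
\begin{align}\label{eq:guarantee}
|\wh\lambda_{\pi(i)}-\lambda_i|\leq2\epsilon,\qquad\|\wh v_{\pi(i)}-\sigma_iv_i\|_2\leq6\epsilon/\lambda_i .
\end{align}
\end{theorem}

\begin{proof}
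Pad $A$ with zeros so that $n$ is a power of two. This multiplies $K$ by at most a constant, and we only use $K=O(n^{\gamma_p}/L^2)$. The padded coordinates of the output are zero. By Fact~\ref{fac:power}, $O(\log(n\Lambda/\epsilon))$ iterations per estimate make all the estimates $\nu$ correct, except with probability $n^{-2}$.

We use induction on $m$. Suppose that the first $m-1$ outputs satisfy Eq.~\eqref{eq:guarantee} for a set $S$ of $m-1$ distinct components. Index these outputs by $S$, and absorb the signs into the $v_i$. Then
\begin{align*}
R=\sum_{i\notin S}\lambda_iv_i^{\otimes p}+E',\qquad E':=E+\Delta_S .
\end{align*}
Put $\lambda:=\max_{i\notin S}\lambda_i$. Apply Lemma~\ref{lem:deflation} with $\eta=Kn^{-(p-2)/2}\leq n^{-2/5}$. We have $\kappa=K^2$ if $p=3$, and $\kappa\leq1$ if $p\geq4$. In both cases $\kappa\leq\sqrt n$. By the choice of $\gamma_p$, the number $\chi:=K(1+\kappa)/\sqrt n$ satisfies
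\begin{align}\label{eq:chi}
\chi=o(K^{-2}L^{-3})\quad\text{and}\quad\chi=o(n^{-1/5}).
\end{align}
In particular, $\|E'\|=O(\epsilon(1+\kappa))=O(\chi\lambda)$, so $\|E'\|\leq n^{-1/5}\lambda$.

{\bf Some trial finds a component.}
With probability $\Omega(1)$, the vector $h$ satisfies $|\langle h,v_i\rangle|\leq L/\sqrt n$ for all $i$, and $|\langle h,v_i\rangle|\geq1/\sqrt n$ for a fixed $i\notin S$ with $\lambda_i=\lambda$. Then
\begin{align*}
\mu^*:=\max_{i\notin S}\lambda_i|\langle h,v_i\rangle|^{p-3}\geq\lambda n^{-(p-3)/2}\geq\epsilon\sqrt n/K .
\end{align*}
Let $\tau^*$ be the power of two in $[\mu^*,2\mu^*)$. It lies in $[\epsilon,2\Lambda]$. It depends on $h$, so we count the success probability over all scales together. Suppose that $\tau=\tau^*$. Then
\begin{align*}
T=\sum_{i\notin S}\mu_iv_i^{\otimes3}+N,\qquad\mu_i=\lambda_i\langle h,v_i\rangle^{p-3}/\tau,\qquad N=E'(I,I,I,h,\dots,h)/\tau,
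\end{align*}
with $\max_i|\mu_i|\in[1/2,1]$ and $\epsilon/\tau\leq K/\sqrt n$. Contracting with a unit vector increases neither the spectral norm nor the Frobenius norm. By Fact~\ref{fac:norms} and Parts 1 and 2 of Lemma~\ref{lem:deflation},
\begin{align*}
\|N\|=O(\chi),\qquad\|N\|_\unf\leq(\sqrt n\,\|E\|+\|\Delta_S\|_F)/\tau=O(K).
\end{align*}
By Eq.~\eqref{eq:chi}, $T$ satisfies Assumption~\ref{asm:core} with $CK$ in place of $K$. Here $x=\pm v_i$ for an index $i$ that maximizes $|\mu_i|$. By Theorem~\ref{thm:core} and Lemma~\ref{lem:warm}, with probability $\Omega(1)$ the trial produces a vector $u$ such that, for some $b\notin S$,
\begin{align}\label{eq:good}
\sin\theta(u,v_b)\leq n^{-1/5}\quad\text{and}\quad\lambda_b=\Omega(\lambda/L^{p-3}).
\end{align}
The second bound follows from $|\mu_b|=\Omega(1)$ and $|\langle h,v_b\rangle|\leq L/\sqrt n$.

Let $q_\tau$ be the probability that one trial at scale $\tau$ satisfies Eq.~\eqref{eq:good}. We have shown that $\sum_\tau q_\tau=\Omega(1)$. The trials are independent, so all of them fail with probability at most $\exp(-CL\sum_\tau q_\tau)\leq n^{-3}$.

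{\bf The selected vector is close to a new component.}
We have $\|R\|\leq2\lambda$. So a vector satisfying Eq.~\eqref{eq:good} has $|\alpha(u)|=\lambda_b\pm O(n^{-1/5}\lambda)$ and $\|Y(u)\|=O(n^{-1/5}\lambda)$, and it is kept. From now on, let $u$ be the selected vector and put $\alpha:=\alpha(u)$. Then $|\alpha|=\Omega(\lambda/L^{p-3})$ and $\|Y(u)\|\leq2n^{-1/6}|\alpha|$. Hence
\begin{align}\label{eq:verify}
\Big\|\sum_{i\notin S}d_iv_iv_i^\top-\alpha uu^\top\Big\|\leq\|Y(u)\|+\|E'\|\leq3n^{-1/6}|\alpha|,\qquad d_i:=\lambda_i\langle v_i,u\rangle^{p-2}.
\end{align}
Let $b\notin S$ now be an index that maximizes $|d_b|$. By Eq.~\eqref{eq:verify}, $|d_b|=(1\pm3n^{-1/6})|\alpha|$. Applying the matrix in Eq.~\eqref{eq:verify} to $v_b$ shows that $d_bv_b$ is within $3n^{-1/6}|\alpha|$ of a multiple of $u$. Therefore $\sin\theta(u,v_b)=O(n^{-1/6})$, and so $\lambda_b=(1\pm o(1))|\alpha|$.

{\bf Bounding the error of the vector.}
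Let $S':=\{i\in S:\wh\lambda_i\geq n^{1/8}|\alpha|\}$. Then
\begin{align*}
R'=\sum_{i\notin S'}\lambda_iv_i^{\otimes p}+E+\Delta_{S'} .
\end{align*}
Every weight in this sum is at most $\bar\mu:=2n^{1/8}\lambda_b$. For $i\in S\setminus S'$ this follows from the definition of $S'$, and for $i\notin S$ it follows from $\lambda=O(L^{p-3}\lambda_b)$. For $i\in S'$, we have
\begin{align*}
\epsilon/\lambda_i\leq2n^{-1/8}\epsilon/\lambda_b\leq2n^{-21/40} .
\end{align*}
So Lemma~\ref{lem:deflation} applies to $S'$ with $\kappa=o(1)$. Put $\delta_0:=\lambda_b/(4p\bar\mu)=n^{-1/8}/(8p)$. For every unit $u'$ with $\sin\theta(u',v_b)\leq\delta_0$,
\begin{align*}
\|(E+\Delta_{S'})(I,u',\dots,u')\|_2
\leq & ~ \epsilon+\|\Delta_{S'}(I,v_b,\dots,v_b)\|_2+O(\delta_0)\|\Delta_{S'}\|\\
\leq & ~ 1.1\epsilon,
\end{align*}
where the first step uses multilinearity, and the second uses Parts 1 and 3 of Lemma~\ref{lem:deflation}. Apply Lemma~\ref{lem:local} with $\zeta=1.1\epsilon$. Its hypotheses hold because $n^{-1/6}$ and $\epsilon/\lambda_b$ are both $o(\delta_0)$. The final iterate has $\delta:=\sin\theta(u,v_b)\leq5\epsilon/\lambda_b$, so it lies within $6\epsilon/\lambda_b$ of $\pm v_b$.

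{\bf Bounding the error of the weight.}
For this iterate,
\begin{align*}
|R'(u,\dots,u)-(\pm1)^p\lambda_b|\leq p\lambda_b\delta^2+\bar\mu\delta^2+1.1\epsilon\leq2\epsilon,
\end{align*}
where the last step uses $\bar\mu\delta^2=O(n^{1/8-2/5}\epsilon)$. Thus $(\wh\lambda_m,\wh v_m)$ satisfies Eq.~\eqref{eq:guarantee} for the new component $b$. This completes the induction. The total failure probability is at most $kn^{-3}+n^{-2}\leq1/n$.

{\bf Running time.}
A contraction of $R$, $R'$ or $T$ needs one contraction of $A$. Each component takes $\wt O(1)$ trials, so Theorem~\ref{thm:core} gives $\wt O(K^{15})$ contractions per component.

On an explicit tensor, everything except the block products takes $\wt O(n^p)$ time per component. There are $\wt O(K^3r)=\wt O(n^{9\gamma_p})$ block products, and $r\leq n^{6\gamma_p}$. By Fact~\ref{fac:mm}, they take $\wt O(n^{0.9+2.099})$ time if $p=3$, and $\wt O(n^{1.5+2.38})$ time if $p\geq4$. Both are $\wt O(n^p)$. With schoolbook multiplication they take $\wt O(K^{15}n^2)$ time, which is $\wt O(n^3)$ for $K\leq n^{1/15}$.
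\end{proof}

\section{Lower Bound}\label{sec:lower}

A standard change of measure with Gaussian noise shows that a polynomial dependence on $K$ cannot be avoided.

\begin{theorem}[Formal version of the lower bound in Theorem~\ref{thm:main_informal}]\label{thm:lower}
If the following conditions hold
\begin{itemize}
\item $K\geq1$, and a randomized algorithm accesses $A$ only through $q\geq1$ adaptive contractions.
\item Whenever $A=v^{\otimes p}+E$ with $v$ a unit vector, $E$ symmetric and $\|E\|\leq Kn^{-(p-2)/2}$, it returns a unit vector $u$ with $|\langle u,v\rangle|\geq1/2$ with probability at least $2/3$.
\end{itemize}
Then $q=\Omega(K^{2/(p-1)})$.
\end{theorem}

\begin{proof}
Let $W$ be a standard Gaussian in the space of symmetric tensors with the Frobenius inner product. By the usual net argument, $\|W\|\leq C\sqrt n$ with probability $1-o(1)$. With this $C$, put $\sigma:=Kn^{-(p-1)/2}/C$. Let $\mathbb P_0$ and $\mathbb P_v$ be the laws of the transcript, including the random choices of the algorithm, when $A=\sigma W$ and when $A=v^{\otimes p}+\sigma W$.

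Draw $v$ uniformly from the sphere. The event $|\langle u,v\rangle|\geq1/2$ has probability at least $2/3-o(1)$ under $\mathbb P_v$. Under $\mathbb P_0$, its probability averaged over $v$ is $o(1)$. By Pinsker's and Jensen's inequalities, $\E_v\mathrm{KL}(\mathbb P_0\|\mathbb P_v)\geq1/2$.

A contraction with $u_2,\dots,u_p$ reveals exactly the projection of $A$ onto the subspace $\{\mathrm{Sym}(y\otimes u_2\otimes\cdots\otimes u_p):y\in\R^n\}$. Let $\mathcal S$ be the sum of these subspaces over all queries. Given the past, the newly revealed coordinates are Gaussian with covariance $\sigma^2I$ under both laws. Their means differ by the corresponding projection of $v^{\otimes p}$. The chain rule gives
\begin{align*}
\mathrm{KL}(\mathbb P_0\|\mathbb P_v)=\E_{\mathbb P_0}\|\Pi_{\mathcal S}\,v^{\otimes p}\|_F^2/(2\sigma^2),
\end{align*}
where $\Pi$ denotes orthogonal projection.

Let $\mathcal U$ be the span of all queried vectors, so $\dim\mathcal U\leq pq$. Put $a:=\|\Pi_{\mathcal U}v\|_2^2$, and expand $v^{\otimes p}$ along $\mathcal U\oplus\mathcal U^\perp$. Every term with at least two factors in $\mathcal U^\perp$ is orthogonal to $\mathcal S$. Hence
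\begin{align*}
\|\Pi_{\mathcal S}\,v^{\otimes p}\|_F^2\leq a^p+pa^{p-1}(1-a)\leq pa^{p-1}.
\end{align*}
Under $\mathbb P_0$, the space $\mathcal U$ is independent of $v$. The moments of the Beta distribution give $\E_v\,a^{p-1}\leq((pq+2p)/n)^{p-1}$. Therefore $1/2\leq O(q^{p-1}/K^2)$.
\end{proof}

\begin{thebibliography}{BGGLT17}

\bibitem[Aar07]{a07}
S.~Aaronson.
\newblock The learnability of quantum states.
\newblock {\em Proceedings of the Royal Society A}, 463, 2007.

\bibitem[AC09]{ac09}
N.~Ailon and B.~Chazelle.
\newblock The fast Johnson--Lindenstrauss transform and approximate nearest neighbors.
\newblock {\em SIAM Journal on Computing}, 39(1), 2009.

\bibitem[AGHKT14]{aghkt14}
A.~Anandkumar, R.~Ge, D.~Hsu, S.~M. Kakade, and M.~Telgarsky.
\newblock Tensor decompositions for learning latent variable models.
\newblock {\em Journal of Machine Learning Research}, 15, 2014.

\bibitem[AY23]{ay23}
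A.~Auddy and M.~Yuan.
\newblock Perturbation bounds for (nearly) orthogonally decomposable tensors with statistical applications.
\newblock {\em Information and Inference}, 12(2), 2023.

\bibitem[BGGLT17]{bgglt17}
V.~Bhattiprolu, M.~Ghosh, V.~Guruswami, E.~Lee, and M.~Tulsiani.
\newblock Weak decoupling, polynomial folds, and approximate optimization over the sphere.
\newblock In {\em FOCS}, 2017.

\bibitem[BLM13]{blm13}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\newblock {\em Concentration Inequalities}.
\newblock Oxford University Press, 2013.

\bibitem[CW90]{cw90}
D.~Coppersmith and S.~Winograd.
\newblock Matrix multiplication via arithmetic progressions.
\newblock {\em Journal of Symbolic Computation}, 9(3), 1990.

\bibitem[DSY23]{dsy23}
Y.~Deng, Z.~Song, and J.~Yin.
\newblock Faster robust tensor power method for arbitrary order.
\newblock arXiv preprint, June 2023.

\bibitem[HKPT24]{hkpt24}
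J.-T. Hsieh, P.~K. Kothari, L.~Pesenti, and L.~Trevisan.
\newblock New SDP roundings and certifiable approximation for cubic optimization.
\newblock In {\em SODA}, 2024.

\bibitem[HLZ10]{hlz10}
S.~He, Z.~Li, and S.~Zhang.
\newblock Approximation algorithms for homogeneous polynomial optimization with quadratic constraints.
\newblock {\em Mathematical Programming}, 125, 2010.

\bibitem[HSS15]{hss15}
S.~B. Hopkins, J.~Shi, and D.~Steurer.
\newblock Tensor principal component analysis via sum-of-squares proofs.
\newblock In {\em COLT}, 2015.

\bibitem[HSSS16]{hsss16}
S.~B. Hopkins, T.~Schramm, J.~Shi, and D.~Steurer.
\newblock Fast spectral algorithms from sum-of-squares proofs: tensor decomposition and planted sparse vectors.
\newblock In {\em STOC}, 2016.

\bibitem[HT26]{ht26}
S.~B. Hopkins and S.~Tiegel.
\newblock Algorithms with polynomially-improved approximation factors for the $2\to q$ norm, and applications.
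\newblock arXiv:2605.25303, 2026.

\bibitem[KW92]{kw92}
J.~Kuczy\'nski and H.~Wo\'zniakowski.
\newblock Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start.
\newblock {\em SIAM Journal on Matrix Analysis and Applications}, 13(4), 1992.

\bibitem[LG12]{lg12}
F.~Le~Gall.
\newblock Faster algorithms for rectangular matrix multiplication.
\newblock In {\em FOCS}, 2012.

\bibitem[MHG15]{mhg15}
C.~Mu, D.~Hsu, and D.~Goldfarb.
\newblock Successive rank-one approximations for nearly orthogonally decomposable symmetric tensors.
\newblock {\em SIAM Journal on Matrix Analysis and Applications}, 36(4), 2015.

\bibitem[MR14]{mr14}
A.~Montanari and E.~Richard.
\newblock A statistical model for tensor PCA.
\newblock In {\em NIPS}, 2014.

\bibitem[MSS16]{mss16}
T.~Ma, J.~Shi, and D.~Steurer.
\newblock Polynomial-time tensor decompositions with sum-of-squares.
\newblock In {\em FOCS}, 2016.

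\bibitem[Opt26]{obs26}
Optimal observation time and query complexity for spherical tensor PCA.
\newblock arXiv:2612.43030.

\bibitem[SS17]{ss17}
T.~Schramm and D.~Steurer.
\newblock Fast and robust tensor decomposition with applications to dictionary learning.
\newblock In {\em COLT}, 2017.

\bibitem[SWZ16]{swz16}
Z.~Song, D.~P. Woodruff, and H.~Zhang.
\newblock Sublinear time orthogonal tensor decomposition.
\newblock In {\em NIPS}, 2016.

\bibitem[Tro12]{t12}
J.~A. Tropp.
\newblock User-friendly tail bounds for sums of random matrices.
\newblock {\em Foundations of Computational Mathematics}, 12(4), 2012.

\bibitem[WA16]{wa16}
Y.~Wang and A.~Anandkumar.
\newblock Online and differentially-private tensor decomposition.
\newblock In {\em NIPS}, 2016.

\bibitem[Win99]{w99}
A.~Winter.
\newblock Coding theorem and strong converse for quantum channels.
\newblock {\em IEEE Transactions on Information Theory}, 45(7), 1999.

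\bibitem[WTSA15]{wtsa15}
Y.~Wang, H.-Y. Tung, A.~Smola, and A.~Anandkumar.
\newblock Fast and guaranteed tensor decomposition via sketching.
\newblock In {\em NIPS}, 2015.

\bibitem[WZ24]{wz24}
Y.~Wu and K.~Zhou.
\newblock Sharp analysis of power iteration for tensor PCA.
\newblock {\em Journal of Machine Learning Research}, 25, 2024.

\end{thebibliography}

\end{document}
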